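# When the Smallest Ball Is the Wrong Ball: Limits of Sequential Safe Screening for L₁-Regularized L₂-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Liu, and Cox screen features for the L₁-regularized L₂-SVM by intersecting the nonnegative orthant with the smallest ball in a family of safe balls. This paper studies how far that test can be improved. Suppose that $s\le n/10$ of the $n$ samples are support vectors. Then the uncertainty that the test leaves for a feature is proportional to the feature's Euclidean norm. A much larger ball from the same family replaces this norm by the norm of the $s$ largest entries. For features whose entries have comparable magnitudes, the gain has order $\sqrt{n/s}$.

A lower bound is then proved for all safe rules that test one feature at a time, use $h$ exact earlier solutions and $k$ known features that produce them, and assume nothing about the other features. If $d\ge4(h+k+1)$ dual variables are large relative to the step, single balls cut by the orthant approach the smallest possible Gaussian width to within a factor $1+O((h+k)/d)$. The proof applies Gromov's waist inequality to Lagrange multipliers. Finally, on an explicit data set with Gaussian noise features, a larger ball reduces the number of model fits needed to screen out the noise by a factor of order $\sqrt{n/s}$. No feature-by-feature rule based on the earlier solutions and the informative feature gains more.

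**Keywords:** Safe screening, sparse support vector machine, lower bound, waist inequality.

## 1 Introduction

Model selection for a sparse support vector machine (SVM) fits one model for each value in a decreasing sequence of regularization parameters. Safe screening [2] uses the solution at one value to enclose the next dual solution in a region. A feature whose dual constraint is slack throughout the region can be deleted before training.

Safe regions include the ball of [3], the domes of [4, 7, 8], and the duality gap balls of [6, 9]. For the L₁-regularized L₂-SVM, a dome is combined with the bias constraint in [5]. Zhao, Liu, and Cox [1] instead exploit the nonnegativity of the dual variables. They form a family of safe balls, select the one of least radius, intersect it with the orthant, and optimize over the result by zero finding. Gap balls have also been intersected with dual constraint sets [10]. The closest work on profiting from a small number of support vectors is [11]. It tightens feature bounds by certifying that individual samples are not support vectors, which it does with a strongly convex penalty. No sample has to be certified below.

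This paper shows that the choice of ball in [1] can lose a polynomial factor, whereas the form of the region, one ball cut by the orthant, can be made nearly optimal.

1. If there are $s\le n/10$ support vectors, changing one scalar in [1] replaces the norm of a feature by the norm of its $s$ largest entries (Theorem 1). This holds for every feature.
2. If enough dual variables are large relative to the step, one ball cut by the orthant has nearly the Gaussian width of the smallest region that the available information permits (Theorems 2 and 3).
3. On a data set with $m$ Gaussian noise features, where $\ln^2m\le s\le n/10$ and $n\le m$, the rule of [1] needs $\Theta(\sqrt{n/\ln m})$ steps to halve the parameter while screening out the noise. The sequential forms of the balls and domes above do no better. The optimum is $\Theta(\sqrt{s/\ln m})$ (Theorem 4).

The lower bounds concern sequential rules that use exact earlier solutions, test features one at a time, and place no restriction on unseen features. They do not cover dynamic rules that scan all features to certify new dual points.

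The thresholding calculation in Theorem 1 is borrowed from compressed sensing [12]. In that field, the cost of fixing one scalar multiplier in a Gaussian width formula is bounded in [13, 14]. Theorem 3 fixes many multipliers at once, including the one that determines the curvature, by using Gromov's inequality [15, 16]. The same inequality is used in [17] to fix a finite-dimensional parameter in a Gaussian min-max problem.

## 2 L₁-Regularized L₂-SVM

Let $y\in\{-1,+1\}^n$ be the labels. Every feature $f_j\in\mathbb R^n$ is taken to be already multiplied entrywise by $y$. Unmarked norms are Euclidean, and $x_+$ is the entrywise positive part. The primal problem is

$$\min_{w,b}\ \tfrac12\|(\mathbf 1-z)_+\|^2+\lambda\|w\|_1,\qquad z=\sum_jw_jf_j+by .$$

The dual solution $\theta(\lambda)$ is the projection of $\mathbf 1/\lambda$ onto the feasible set

$$\{\theta\ge0:\ y^\top\theta=0,\ |f_j^\top\theta|\le1\text{ for all }j\}.$$

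A pair $(w,b)$ and a feasible $\theta$ are both optimal exactly when

$$\lambda\theta=(\mathbf 1-z)_+,\qquad f_j^\top\theta=\operatorname{sign}(w_j)\ \text{ whenever }w_j\ne0. \tag{1}$$

Every feasible $\theta$ satisfies the variational inequality

$$(\mathbf 1/\lambda-\theta(\lambda))^\top(\theta-\theta(\lambda))\le0. \tag{2}$$

These facts are standard; see [1].

Fix $0<\lambda_2<\lambda_1<\lambda_{\max}$, where $\lambda_{\max}$ is the least parameter for which $w=0$ is optimal. Write $\theta_j=\theta(\lambda_j)$. Let $S$ be the support of $\theta_1$, let $s=|S|$, and define

$$\varepsilon=\lambda_1/\lambda_2-1,\qquad R=\varepsilon\|\theta_1\|,\qquad \alpha=\lambda_1\theta_1,\qquad u=\mathbf 1-\alpha .$$

Let $(w,b)$ be optimal at $\lambda_1$. By Eq. (1), its margins satisfy $z\ge u$, with equality on $S$. Hence $u^\top\theta_1=z^\top\theta_1=\|w\|_1>0$, which means that $\|\alpha\|^2<\|\alpha\|_1$. Therefore

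$$u^\top\theta_1>0,\qquad \|u_S\|^2=s-2\|\alpha\|_1+\|\alpha\|^2\le s. \tag{3}$$

## 3 Limits of Safe Screening for L₁-Regularized L₂-SVM

A compact region $K\ni\theta_2$ removes a feature $f$ if $\max_K|f^\top\theta|<1$, and retains it otherwise. Three measures of its size are used:

$$\sigma_K(f)=\max_{\theta\in K}f^\top\theta,\qquad \operatorname{len}_K(f)=\sigma_K(f)+\sigma_K(-f),\qquad W(K)=\mathbb E\,\sigma_K(g).$$

Here $g$ is a standard Gaussian vector. Thus $\operatorname{len}_K(f)$ is the length of the interval to which $K$ confines $f^\top\theta_2$, and $W(K)$ is the Gaussian width of $K$.

### 3.1 Choosing the Ball

Write $\delta=\theta-\theta_1$. For $t\ge0$, the ball $B_t$ of [1, Eq. (11)] is defined by

$$(\theta-\mathbf 1/\lambda_2)^\top\delta+(t/\lambda_1)\,u^\top\delta\le0 .$$

It contains $\theta_2$ by Eq. (2). Since $\mathbf 1/\lambda_2-\theta_1=u/\lambda_2+\varepsilon\theta_1$, it can be written as

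$$B_t=\{\theta:\|\delta\|^2\le v^\top\delta\},\qquad v=\varepsilon\theta_1-\tau u,\qquad \tau=\frac{t-1-\varepsilon}{\lambda_1}. \tag{4}$$

Its center is $c=\theta_1+v/2$ and its radius is $l=\|v\|/2$. Consider the two choices

$$t_{\min}=1+\varepsilon\Big(1+\frac{u^\top\alpha}{\|u\|^2}\Big),\qquad t_{\rm rms}=1+\varepsilon\Big(1+\frac{\|\alpha\|}{\sqrt s}\Big).$$

Let $K_{\min}$ and $K_{\rm rms}$ be the intersections of the two balls with $\mathbb R^n_+$. The first is the region of [1], and its ball has radius at most $R/2$. The second ball has radius at least $\frac R2\sqrt{(n-s)/s}$.

Let $\|f\|_{(s)}$ denote the Euclidean norm of the $s$ entries of $f$ that are largest in magnitude.

**Theorem 1.** *The following hold for every $f\in\mathbb R^n$.*

*(a) If $s\le n/10$, then $\frac27R\|f\|\le\operatorname{len}_{K_{\min}}(f)\le R\|f\|$. In that case $K_{\min}$ retains $f$ whenever $R\|f\|\ge7$.*

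*(b) Every $\theta\in K_{\rm rms}$ satisfies $|f^\top(\theta-\theta_1)|\le2R\|f\|_{(s)}$.*

*Proof.* (a) The upper bound follows from $l\le R/2$. For the lower bound, $\tau=\varepsilon u^\top\theta_1/\|u\|^2>0$ and $\|u\|^2\ge n-s$. Eq. (3) gives $u^\top\theta_1\le\sqrt s\|\theta_1\|$. Hence

$$\tau\|u\|\le R\sqrt{s/(n-s)}\le R/3,\qquad l=\tfrac12\sqrt{R^2-\tau^2\|u\|^2}\ge\sqrt2R/3 .$$

Since $u\le\mathbf 1$, every entry of $c$ is at least $-\tau/2$. Thus

$$\|c-c_+\|\le\tau\sqrt n/2\le\tfrac R6\sqrt{10/9},$$

and so $l-\|c-c_+\|>2R/7$. It follows that $K_{\min}$ contains $c_++x$ for every $x\ge0$ with $\|x\|\le2R/7$. Taking $x$ parallel to $f_+$ and to $(-f)_+$ gives

$$\operatorname{len}_{K_{\min}}(f)\ge\tfrac27R\big(\|f_+\|+\|(-f)_+\|\big)\ge\tfrac27R\|f\| .$$

An interval of length at least 2 contains a point of magnitude at least 1, which proves the last claim.

(b) Now $\tau=R/\sqrt s$. By Eq. (3), $\|v_S\|^2\le R^2+\tau^2s=2R^2$. For $i\notin S$ one has $v_i=-\tau$ and $\delta_i=\theta_i$. Maximizing coordinate by coordinate shows that, for all $\gamma>0$ and $\theta\ge0$,

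$$f^\top\delta-\gamma(\|\delta\|^2-v^\top\delta)\le\frac1{4\gamma}\Big[\|f_S+\gamma v_S\|^2+\sum_{i\notin S}\big(f_i-\gamma R/\sqrt s\big)_+^2\Big]. \tag{5}$$

Assume $a=\|f\|_{(s)}>0$ and take $\gamma=a/R$. The threshold $a/\sqrt s$ is at least the $s$-th largest magnitude in $f$, so the sum is at most $a^2$. Also $\|f_S+\gamma v_S\|\le(1+\sqrt2)a$. On $K_{\rm rms}$ the left side is at least $f^\top\delta$. Hence $f^\top\delta\le(1+1/\sqrt2)Ra$. The same bound holds for $-f$. □

For a feature with entries $\pm1$, the two intervals have lengths $\Theta(R\sqrt n)$ and $O(R\sqrt s)$. The center of the larger ball lies far outside the orthant, so little of that ball survives the intersection.

A large radius is necessary for this gain. Put $\bar\theta=(\theta_1+\theta_2)/2$ and $\rho=\|\theta_2-\theta_1\|/2$. If a ball with center $c$ and radius $l$ contains $\theta_1$ and $\theta_2$, the parallelogram law gives

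$$\|\bar\theta-c\|^2\le l^2-\rho^2. \tag{6}$$

The ball then contains all points within distance $\rho^2/(2l)$ of $\bar\theta\ge0$. As in part (a), its intersection with the orthant has $\operatorname{len}(f)\ge\rho^2\|f\|/(2l)$. When $\rho$ has order $R$, an interval of length $O(R\sqrt s)$ for a $\pm1$ feature therefore requires $l=\Omega(R\sqrt{n/s})$.

### 3.2 Features That Every Safe Rule Retains

A lower bound must specify what a rule knows. A *record* consists of:

- the labels $y$ and the new parameter $\lambda_2$;
- $h$ earlier pairs $(\lambda_j,\theta_j)$, indexed by a set $H\ni1$, with $\lambda_j\ge\lambda_1$;
- $k$ vectors $p_1,\dots,p_k$.

A data set *fits* the record if it has these labels and dual solutions, and each $p_i$ lies in the convex hull of its features and their negatives. It is required that the data set whose features are exactly $p_1,\dots,p_k$ fits.

By Eq. (1), this requirement holds if the $p_i$ include all features that are active in the $h$ solutions. It also holds if they include the score vector $\sum_rw_rf_r/\|w\|_1$ of each solution with $w\ne0$. In particular, a record with $h=k=1$ can hold everything that [1] uses.

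A *rule* sees the record and one feature, and either removes or retains the feature. It is *safe* if, in every fitting data set that contains a removed feature, some optimal solution at $\lambda_2$ gives that feature zero weight.

Define $Q_j(\theta)=(\theta-\mathbf 1/\lambda_2)^\top(\theta-\theta_j)$ and

$$K^*=\{\theta\ge0:\ y^\top\theta=0,\ \ |p_i^\top\theta|\le1\ (i\le k),\ \ Q_j(\theta)\le0\ (j\in H)\}.$$

These are constraints of the kinds used in [1, 4, 5, 7], imposed together. The next theorem shows that no valid constraint is missing.

**Theorem 2.** *The set $K^*$ contains $\theta_1$, and it is exactly the set of dual solutions at $\lambda_2$ of the fitting data sets. If $f$ is a feature of a fitting data set and $\max_{K^*}|f^\top\theta|>1$, then every safe rule retains $f$.*

*Proof.* Eq. (2) shows that $\theta_2\in K^*$ for every fitting data set. Adding Eq. (2) at $\lambda_1$ and at $\lambda_j$ gives

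$$\|\theta_1-\theta_j\|^2\le(1/\lambda_1-1/\lambda_j)\,\mathbf 1^\top(\theta_1-\theta_j).$$

Thus $\mathbf 1^\top(\theta_1-\theta_j)\ge0$, and

$$Q_j(\theta_1)=(\theta_1-\mathbf 1/\lambda_1)^\top(\theta_1-\theta_j)-(1/\lambda_2-1/\lambda_1)\,\mathbf 1^\top(\theta_1-\theta_j)\le0 .$$

So $\theta_1\in K^*$.

Now fix $\theta\in K^*$ and $j\in H$. Put $\varepsilon_j=\lambda_j/\lambda_2-1$ and $u_j=\mathbf 1-\lambda_j\theta_j$, so that $\mathbf 1/\lambda_2-\theta_j=u_j/\lambda_2+\varepsilon_j\theta_j$. Eq. (2) for the data set $\{p_i\}$ gives $u_j^\top(\theta-\theta_j)\le0$. Together with $Q_j(\theta)\le0$, this yields $\|\theta-\theta_j\|^2\le\varepsilon_j\theta_j^\top(\theta-\theta_j)$. By the Cauchy–Schwarz inequality,

$$0\le\theta_j^\top(\theta-\theta_j)\le\varepsilon_j\|\theta_j\|^2. \tag{7}$$

Using $Q_j(\theta)\le0$, Eq. (7), and Eq. (1) in turn gives

$$(\mathbf 1/\lambda_2-\theta)^\top\theta\ \ge\ (\mathbf 1/\lambda_2-\theta)^\top\theta_j\ \ge\ u_j^\top\theta_j/\lambda_2\ \ge\ 0 .$$

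The last inequality is strict for $j=1$. One can therefore define

$$f^\circ=\frac{\mathbf 1/\lambda_2-\theta}{(\mathbf 1/\lambda_2-\theta)^\top\theta}.$$

This vector satisfies $\theta^\top f^\circ=1$ and $0\le\theta_j^\top f^\circ\le1$ for all $j\in H$.

Adding a feature that leaves $\theta_j$ feasible does not change the projection at $\lambda_j$. So the data set $\{p_1,\dots,p_k,f^\circ\}$ fits. The point $\theta$ is feasible for it, and is the projection of $\mathbf 1/\lambda_2$ onto the half-space $\{x:x^\top f^\circ\le1\}$. Hence $\theta$ is its dual solution at $\lambda_2$.

For the last claim, choose $\theta\in K^*$ with $|f^\top\theta|>1$ and add $f$ to this data set. The result still fits. If an optimal solution gave $f$ zero weight, it would also be optimal without $f$. By Eq. (1), the dual solution would then still be $\theta$, which is now infeasible. So $f$ is active in every optimal solution. □

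### 3.3 Replacing All Constraints by One Ball

Let $q=h+k+1$. Let $\Omega\subset\mathbb R^q$ be the set of vectors $\eta=((\gamma_j)_{j\in H},\omega,\beta)$ with $\omega\in\mathbb R^k$, $\beta\in\mathbb R$, all $\gamma_j\ge0$, and $\gamma:=\sum_j\gamma_j>0$. Define

$$G_\eta(\theta)=\sum_{j\in H}\gamma_jQ_j(\theta)+\sum_{i\le k}\big(\omega_ip_i^\top\theta-|\omega_i|\big)+\beta y^\top\theta .$$

This function is nonpositive on $K^*$, and it has the form $\gamma(\|\theta-c\|^2-l^2)$. So $K_\eta=\{\theta\ge0:G_\eta(\theta)\le0\}$ is a safe ball cut by the orthant. Put

$$\Phi(\eta,g)=\max_{\theta\ge0}\{g^\top\theta-G_\eta(\theta)\}=\frac{\|(g+2\gamma c)_+\|^2}{4\gamma}+\gamma(l^2-\|c\|^2). \tag{8}$$

The first expression shows that $\Phi$ is jointly convex, and the second that it is continuous on $\Omega\times\mathbb R^n$. Moreover,

$$g^\top\theta_1\le\sigma_{K^*}(g)\le\sigma_{K_\eta}(g)\le\Phi(\eta,g),\qquad \inf_{\eta\in\Omega}\Phi(\eta,g)=\sigma_{K^*}(g). \tag{9}$$

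The equality holds because a closed convex program with a nonempty bounded solution set has no duality gap [18, Theorem 30.4]. Excluding $\gamma=0$ does not change the infimum, since adding $\zeta>0$ to $\gamma_1$ raises $\Phi$ by at most $\zeta\max(-Q_1)$.

Let $F(\eta)=\mathbb E\,\Phi(\eta,g)$ and $F_*=\inf_\Omega F$. Then $W(K^*)\le W(K_\eta)\le F(\eta)$.

**Proposition 1.** *For every record, $F_*\le R\sqrt{s\ln(en/s)}$.*

*Proof.* Let $(w,b)$ be optimal at $\lambda_1$ for the data set $\{p_i\}$, with margins $z$. Take $\gamma_1=\gamma$, all other $\gamma_j=0$, and $(\omega,\beta)=(\gamma t_{\rm rms}/\lambda_1)(w,b)$. Since $\|w\|_1=z^\top\theta_1$, and $z^\top\delta\ge u^\top\delta$ for $\theta\ge0$, one has $G_\eta\ge\gamma(\|\delta\|^2-v^\top\delta)$ on the orthant.

Set $\mu^2=2\ln(en/s)$ and $\gamma=\mu\sqrt s/R$. Taking expectations in Eq. (5) with $f=g$, and using $\mathbb E(g_i-\mu)_+^2\le\frac12e^{-\mu^2/2}$, gives

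$$F(\eta)\le\frac{R\sqrt s}{4\mu}\Big(1+2\mu^2+\frac1{2e}\Big)\le\frac{R\mu\sqrt s}{\sqrt2},$$

because $\mu^2\ge2$. □

The infimum in Eq. (9) may use a different ball for each feature. The following result is used to show that one ball can serve almost all directions.

**Proposition 2 (Gromov [15]; see [16, Theorem 1.1]).** *Let $1\le q\le n$. Every continuous map $\mathbb R^n\to\mathbb R^q$ has a fiber $L$ such that $\Pr\{\operatorname{dist}(g,L)\le r\}\ge\Pr\{\chi_q^2\le r^2\}$ for all $r>0$. In particular, $\mathbb E\operatorname{dist}(g,L)^2\le q$.*

**Theorem 3.** *Suppose that $d\ge4q$ entries of $\theta_1$ are at least $\vartheta>0$, and that $F_*\le d\vartheta/5$. Then*

$$W(K^*)\ \ge\ \Big(1-\frac{\pi q}{2d}\Big)F_*\ \ge\ \Big(1-\frac{\pi q}{2d}\Big)\inf_{\eta\in\Omega}W(K_\eta). \tag{10}$$

*In addition, $W(K^*)\ge\frac15\sqrt d\,\|\theta_2-\theta_1\|$ for every fitting data set.*

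*Proof.* The proof has four steps.

*1. A lower bound on $F$.* Let $J$ index the $d$ entries. Put $\xi_i=\operatorname{sign}(g_i)$ for $i\in J$, and $\xi_i=0$ otherwise. Let $x\ge0$ and $0\le r\le\min_Jx_i$. Using $\theta=x+r\xi$ in Eq. (8) and taking expectations gives

$$F(\eta)\ge\sqrt{2/\pi}\,rd-G_\eta(x)-\gamma r^2d. \tag{11}$$

Let $\kappa=1/(\sqrt{2\pi}\,\vartheta)$. The choice $x=\theta_1$ and $r=1/(\sqrt{2\pi}\max\{\gamma,\kappa\})$ yields

$$F(\eta)\ge\frac d{2\pi\max\{\gamma,\kappa\}}. \tag{12}$$

Put $T=d/(2\pi\kappa)=d\vartheta/\sqrt{2\pi}$ and $A=1-\pi q/(2d)>0.6$. By Eq. (12), $F(\eta)<T$ implies $\gamma>\kappa$. Since $AT>d\vartheta/5\ge F_*$, there is an $\eta'$ with $F(\eta')<AT$. It belongs to the closed convex set $\Omega_\kappa=\{\eta\in\Omega:\gamma\ge\kappa\}$. Fix any $\nu>0$ small enough that

$$F(\eta')+\nu\|\eta'\|^2<AT. \tag{13}$$

*2. Applying the waist inequality.* Let $\Psi(\eta,g)=\Phi(\eta,g)+\nu\|\eta\|^2$. This function is continuous, strongly convex in $\eta$, and at least $g^\top\theta_1+\nu\|\eta\|^2$. Its minimizer $\eta(g)$ over $\Omega_\kappa$ is therefore unique and locally bounded in $g$, and hence continuous. By Proposition 2, there is an $\hat\eta\in\Omega_\kappa$ whose fiber $L=\{g:\eta(g)=\hat\eta\}$ satisfies $\mathbb E\operatorname{dist}(g,L)^2\le q$. Let $\hat\gamma$ be the value of $\gamma$ at $\hat\eta$, and write $\psi=\Psi(\hat\eta,\cdot)$.

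Let $M$ be any finite convex function with $M\le\psi$ everywhere and $M=\psi$ on $L$. At a point $g'\in L$, a subgradient of $M$ is also a subgradient of $\psi$, so it equals $\nabla\psi(g')$. By Eq. (8), $\nabla\psi$ is Lipschitz with constant $1/(2\hat\gamma)$. Hence

$$\psi(g)\le\psi(g')+\nabla\psi(g')^\top(g-g')+\frac{\|g-g'\|^2}{4\hat\gamma}\le M(g)+\frac{\|g-g'\|^2}{4\hat\gamma}.$$

Minimizing over $g'\in L$ and taking expectations gives $F(\hat\eta)\le\mathbb EM+q/(4\hat\gamma)$. Since $\hat\gamma\ge\kappa$, Eq. (12) gives $q/(4\hat\gamma)\le\frac{\pi q}{2d}F(\hat\eta)$. Therefore

$$A\,F(\hat\eta)\le\mathbb E\,M(g). \tag{14}$$

*3. Removing the restriction $\gamma\ge\kappa$.* Partial minimization preserves convexity, so Eq. (14) applies to $M=\min_{\eta\in\Omega_\kappa}\Psi(\eta,\cdot)$. By Eq. (13), $\mathbb EM<AT$. Thus $F(\hat\eta)<T$, and so $\hat\gamma>\kappa$.

For $g\in L$, the point $\hat\eta$ is then a local minimizer of the convex function $\Psi(\cdot,g)$ on $\Omega$, and hence a global one. So Eq. (14) also applies to $M_\nu=\inf_{\eta\in\Omega}\Psi(\eta,\cdot)$, which gives $AF_*\le\mathbb EM_\nu$. As $\nu\downarrow0$, the integrable functions $M_\nu$ decrease to $\sigma_{K^*}$ by Eq. (9). Monotone convergence proves Eq. (10).

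*4. The last claim.* Eq. (6) gives $G_\eta(\bar\theta)\le-\gamma\rho^2$. Apply Eq. (11) with $x=\bar\theta$ and $r=\min\{\rho/\sqrt d,\vartheta/2\}$. This gives

$$F_*\ge\sqrt{2/\pi}\,\min\{\rho\sqrt d,\ d\vartheta/2\}.$$

Because $F_*\le d\vartheta/5$, the minimum is its first term. Hence $W(K^*)\ge0.6\sqrt{2/\pi}\,\rho\sqrt d\ge\frac25\rho\sqrt d$. □

The hypothesis of Theorem 3 allows fairly long steps. Suppose that a fixed fraction of the support vectors, at least $4q$ in number, have slack at least a fixed fraction of $\|\alpha\|/\sqrt s$. By Proposition 1, the hypothesis then holds with $d=\Omega(s)$ whenever $\varepsilon$ is below a constant multiple of $1/\sqrt{\ln(en/s)}$. In this range,

$$\Omega\big(\sqrt s\,\|\theta_2-\theta_1\|\big)\le W(K^*)\le R\sqrt{s\ln(en/s)} .$$

In contrast, Theorem 1 gives $W(K_{\min})=\Theta(R\sqrt n)$ when $s\le n/10$.

The bound on widths also limits how often the two tests disagree.

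**Corollary 1.** *Under the hypotheses of Theorem 3, let $F(\eta)\le F_*+q\vartheta/20$. Let $f$ be a centered Gaussian vector, independent of the record, whose covariance is any positive multiple of the identity. Then*

$$\Pr\Big\{\max_{K^*}|f^\top\theta|\le1\le\max_{K_\eta}|f^\top\theta|\Big\}\le2\sqrt q\,d^{-1/4}.$$

*Proof.* The difference $D=\sigma_{K_\eta}(g)-\sigma_{K^*}(g)$ is nonnegative. By Eq. (10),

$$\mathbb ED\le(\pi/10+1/20)\,q\vartheta\le0.4\,q\vartheta .$$

By Eq. (7), $\theta_1^\top\theta\ge\|\theta_1\|^2$ on $K^*$. So $\sigma_{K^*}$ increases at rate at least $\|\theta_1\|\ge\vartheta\sqrt d$ in the direction $\theta_1/\|\theta_1\|$. Conditioning on the part of $g$ orthogonal to $\theta_1$ shows that $\sigma_{K^*}(g)$ lies in a given interval of length $x$ with probability at most $0.4x/(\vartheta\sqrt d)$. For every level $a$, Markov's inequality now gives

$$\Pr\{\sigma_{K^*}(g)\le a\le\sigma_{K_\eta}(g)\}\le\frac{0.4\,x}{\vartheta\sqrt d}+\frac{0.4\,q\vartheta}x .$$

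Take $x=\vartheta\sqrt q\,d^{1/4}$ and add the bounds for $g$ and $-g$. □

By Theorem 2, this event covers every case in which $K_\eta$ retains a feature of a fitting data set that some safe rule removes.

### 3.4 The Screening Algorithm

The per-feature problem solved in [1] is to maximize a linear function over a ball cut by the orthant. Only the center and radius need to change. The ball of Theorem 1 is computed in $O(n)$ time. It also gives the closed-form pre-screening test

$$|f^\top\theta_1|+2R\|f\|_{(s)}<1,$$

which costs time linear in the number of nonzero entries of $f$.

The ball of Theorem 3 is found by approximately minimizing the convex function $F$, once per parameter value. For $h=k=1$ this problem has three variables. By Eq. (8), $F$ can be evaluated in $O(nq)$ operations from

$$\mathbb E(g_i+x)_+^2=(1+x^2)\Pr\{g_i\le x\}+xe^{-x^2/2}/\sqrt{2\pi}.$$

Every $\eta\in\Omega$ gives a safe region, so safety does not depend on the accuracy of this minimization. The waist inequality is needed only in the analysis.

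## 4 Analytical Study

This section shows that the factor $\sqrt{n/s}$ appears in the cost of model selection. The cost is measured by the number of models that must be fitted for screening to remain effective.

### 4.1 Setup

Let $s$ be a multiple of 4, let $n$ be even, and assume $\ln^2m\le s\le n/10$ and $n\le m$. Split the samples into groups $I_0,I_1,I_4$ of sizes $s/2$, $s/2$, and $n-s$, each with balanced labels. One informative feature $p$ takes the values $0$, $1$, and $4$ on these groups. There are also $m$ independent standard Gaussian noise features.

Let $\Lambda=4\sqrt{s\ln m}$. The parameter decreases from $2\Lambda$ to $\Lambda$ along a nonrandom grid of $N$ steps, and the solution at $2\Lambda$ is given. At each step, the record contains $p$ and all earlier solutions on the grid. A grid is called *harmonic* if it is equally spaced in $1/\lambda$, as in the experiments of [1].

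### 4.2 Results

**Theorem 4.** *With probability tending to 1 as $m\to\infty$, all noise features are inactive on $[\Lambda,2\Lambda]$ and the following hold.*

*(a) If $N\le\frac1{200}\sqrt{n/\ln m}$, then $K_{\min}$ retains all $m$ noise features at some step. The same is true of any fixed construction of a safe region from the record that produces either a ball cut by at most $n/2$ half-spaces, or a ball with nonnegative center cut by the orthant.*

*(b) On a harmonic grid with $N\ge\sqrt{s/\ln m}$, a single ball cut by the orthant removes all noise features at every step. The region $K_{\min}$ does so if $N\ge\sqrt{n/\ln m}$.*

*(c) If $N\le\frac1{100}\sqrt{s/\ln m}$, then at some step every safe rule retains all $m$ noise features.*

*Proof.* For large $m$ one has $2\Lambda\le s/4$. With $p$ as the only feature, Eq. (1) is satisfied on $[\Lambda,2\Lambda]$ by

$$w=1-\frac{2\lambda}s\in[\tfrac12,1),\qquad b=0,\qquad\theta(\lambda)=\frac1\lambda\mathbf 1_{I_0}+\frac2s\mathbf 1_{I_1}.$$

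Thus $S=I_0\cup I_1$ and $\|\theta(\lambda)\|^2\le s/\Lambda^2=1/(16\ln m)$. With probability at least $1-4/m$, every noise feature satisfies $|f^\top\theta(\lambda)|\le1/2$ at both endpoints. Since $\theta(\lambda)$ is affine in $1/\lambda$, the same holds in between. The noise features are then inactive and do not change the path.

Split $I_0$ into $s/4$ pairs $\{i,i'\}$ with opposite labels. By Gaussian concentration and a union bound, with probability tending to 1 every noise feature satisfies

$$\tfrac12\sqrt n\le\|f\|\le2\sqrt n,\quad\|f_S\|\le2\sqrt s,\quad\|f\|_\infty\le3\sqrt{\ln m},\quad\sum_{\rm pairs}(f_i+f_{i'})_+\ge\frac s8. \tag{15}$$

For the last bound, the sum has mean $s/(4\sqrt\pi)>0.14s$ and Lipschitz constant $\sqrt{s/2}$, and $s\ge\ln^2m$.

For a step from $\lambda_1$ to $\lambda_2$, put $\Delta=1/\lambda_2-1/\lambda_1$. Then $2\rho=\Delta\sqrt{s/2}\le R\le\Delta\sqrt s$. Over the whole grid, the values of $\Delta$ sum to $1/(8\sqrt{s\ln m})$.

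(a) The longest step has $\Delta\ge25/\sqrt{sn}$, so $R\ge2\rho>17/\sqrt n$. Thus $R\|f\|>7$, and Theorem 1(a) applies.

By Theorem 2, any safe region built from the record contains $\theta_1$ and $\theta_2$. A ball containing both has radius at least $\rho$. If its center is nonnegative, its intersection with the orthant has $\operatorname{len}(f)\ge\rho\|f\|>2$, so $f$ is retained.

For a ball with center $c$ cut by half-spaces, let $V$ be the subspace orthogonal to their normals and to $\bar\theta-c$. By Eq. (6), the region contains $\bar\theta+x$ for all $x\in V$ with $\|x\|\le\rho$. The subspace $V$ is determined by the nonrandom path above and has dimension at least $n/2-1$. With probability tending to 1, the projection of every noise feature onto $V$ has norm at least $\sqrt n/2$. Again $\operatorname{len}(f)>2$.

(b) Here $R\le1/(8\sqrt s)$. Let $w$ be the weight of $p$ at $\lambda_1$. Choose $\gamma_1=1$, $\omega=w/\lambda_2$, and all other multipliers zero. Since $p^\top\theta_1=1$,

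$$G_\eta(\theta)=\|\delta\|^2-\big((\mathbf 1-wp)/\lambda_2-\theta_1\big)^\top\delta .$$

The vector in parentheses equals $\varepsilon\theta_1$ on $S$ and is at most $-1/\lambda_2$ on $I_4$. So every point of $K_\eta$ satisfies

$$\|\delta\|^2+\|\delta_{I_4}\|_1/\lambda_2\le R\|\delta\| .$$

Hence $\|\delta\|\le R$ and $\|\delta_{I_4}\|_1\le\lambda_2R^2/4\le\frac1{32}\sqrt{(\ln m)/s}$. By Eq. (15),

$$|f^\top\theta|\le\tfrac12+R\|f_S\|+\|f\|_\infty\|\delta_{I_4}\|_1\le\tfrac12+\tfrac14+\tfrac3{32}<1 .$$

If $N\ge\sqrt{n/\ln m}$, then $R\le1/(8\sqrt n)$. On $K_{\min}$ this gives $|f^\top\theta|\le\frac12+R\|f\|\le\frac34$.

(c) The longest step has $\Delta\ge12.5/s$. Given a noise feature $f$, let $U$ be the union of the pairs with $f_i+f_{i'}>0$, and put $\theta=\theta_1+\Delta\mathbf 1_U$. Then $\theta\ge0$, $y^\top\theta=0$, and $p^\top\theta=1$.

For every earlier solution $\theta_j$, the vector $\theta$ agrees with $\theta_j$ outside $I_0$. On $I_0$, its entries lie in $[1/\lambda_j,1/\lambda_2]$. So every coordinate contributes a nonpositive term to $Q_j(\theta)$, and $\theta\in K^*$. Finally, $f^\top\theta\ge-\frac12+\Delta s/8>1$. By Theorem 2, every safe rule retains $f$. □

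Part (a) covers the sequential forms of the regions in [3–9]. It also covers the balls of [6, 9] cut by the orthant, because their centers are nonnegative. For example, take $m=n$ and $s$ of order $\ln^2n$. These regions and that of [1] need $\Omega(\sqrt{n/\ln n})$ fits to remove even one noise feature at every step. A larger ball removes all of them with $O(\sqrt{\ln n})$ fits, and part (c) shows that this order is optimal.

## 5 Conclusion

When a safe ball is to be cut by the orthant, its radius can be a poor guide to its quality. With $s\le n/10$ support vectors, the smallest ball loses a factor of order $\sqrt{n/s}$ or more on features whose entries have comparable magnitudes. On the data set of Section 4, this factor is exactly the available saving in model fits. Once the ball is chosen well, and under the step condition of Theorem 3, no safe region built from the same record reduces the Gaussian width by more than a fraction $O(q/d)$.

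The gain is substantial only when support vectors are a small minority, and it has not been measured on benchmark data here. Theorem 1 holds for arbitrary features. Whether the near-optimality of one ball extends from Gaussian to sparse random features remains open.
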